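# Multi-marginal Wasserstein GAN: Uniqueness of Potentials without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-marginal Wasserstein GAN (MWGAN) of Cao et al. replaces $N+1$ Kantorovich potentials by multiples of one function. The theorem behind this step says that, for a $C^1$ cost on connected domains, dual solutions differ only by constants. Its standard proofs use two substantial tools: (i) Kantorovich duality, including the existence of an optimal plan; (ii) almost everywhere differentiability of Lipschitz functions. In this paper, we give a short proof that uses neither. We translate two solutions in opposite directions, average them, and sum the resulting inequality along a segment. The marginals need not be absolutely continuous. We also give a short proof of the generalization bound of MWGAN, with an explicit constant independent of the number of domains.

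## 1 Introduction

MWGAN [1] matches a source distribution to $N$ target distributions by training a single discriminator. The method rests on [1, Theorem 1]: if a tuple $(\lambda_0f,\dots,\lambda_Nf)$ solves the multi-marginal dual problem, then every other solution agrees with it up to constants that sum to zero. We take this as the main theorem of [1]. Its statement concerns the dual problem alone, yet its standard proofs make two detours.

First, they compare two dual solutions through the primal problem. This requires an optimal transport plan, equality of the primal and dual values, and tightness of the dual constraint on the support of the plan.

Second, they compare gradients. The potentials need not be smooth, so this requires Rademacher's theorem and the recovery of a Lipschitz function from its almost everywhere derivative.

In this paper, we compare the two solutions directly. Translating one by $\mathbf v$ and the other by $-\mathbf v$ violates the averaged constraint by only $o(\|\mathbf v\|)$, because the first-order changes of the cost cancel. Optimality then gives an inequality that telescopes.

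Our contributions are the following.

- We prove the main theorem using only elementary calculus and monotonicity of the integral (Theorem 1). A variant, also free of both tools, treats unbounded domains (Proposition 1).
- We prove the other principal result of [1], its generalization bound, without an $\epsilon$-net or a union bound over domains (Theorem 2).
- We show by counterexamples that the conditions on the domains left implicit in [1] cannot simply be dropped (Section 6).

## 2 Related Work

**Uniqueness of Kantorovich potentials.** Theorem 1 of [1] corresponds to a result of Pass [2, Corollary 2.1], which extends work of Gangbo and Święch [3] and of Chiappori, McCann and Nesheim [4]. The proofs in [1, 2] use Kellerer's duality theorem [5], conjugate all the potentials in turn, and differentiate. For two marginals, the gradient argument appears in [6, Proposition 7.18] and is developed in [7].

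Recently, Ford [8, Theorem 1.2] gave a short two-marginal proof that differentiates only along curves and covers the larger class of rectifiably connected supports. It still uses duality and almost everywhere differentiation. Ford's quantitative estimates sum inequalities along chains in the support of an optimal plan, a device that goes back to Rockafellar [9]. These are the closest precedents for our summation step. Regularization by a $c$-transform is also standard. What we add is the translated average, which makes the plan unnecessary. We have not seen it used for this purpose.

**Generalization of GANs.** The bound in [1] adapts Arora et al. [10, Theorem 3.1], who combine concentration with a net in parameter space. We integrate over parameter space instead. This device is classical for random trigonometric polynomials; see Salem and Zygmund [11] and Kahane [12].

## 3 Problem Definition

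**Notation.** Let $\mathcal I=\{0,\dots,N\}$ with $N\ge1$. A domain is a pair $\mathcal D_i=(\mathcal X_i,\mu_i)$, where $\mathcal X_i\subseteq\mathbb R^d$ is Borel and $\mu_i$ is a probability measure concentrated on $\mathcal X_i$. The cost is a function $c:\mathbb R^{d(N+1)}\to\mathbb R$.

**Problem 1 (Dual problem).** *Over Borel functions $f_i:\mathcal X_i\to\mathbb R$ that are $\mu_i$-integrable, maximize*

$$
\sum_{i\in\mathcal I}\int f_i\,d\mu_i\qquad\text{s.t.}\quad \sum_{i\in\mathcal I}f_i(\mathbf x^{(i)})\le c(\mathbf x^{(0)},\dots,\mathbf x^{(N)})\ \text{ on }\prod_{i\in\mathcal I}\mathcal X_i .
$$

A tuple that satisfies the constraint is *feasible*, and a maximizer is a *solution*.

**Conditions on the domains.** We call $\mathcal D_i$ *bounded* if $\mathcal X_i$ is bounded. We call it *connected* if the support of $\mu_i$ is the closure of a connected open set $\mathcal U_i$.

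The statement in [1] asks for connected domains without defining the term, and compactness is assumed only elsewhere in that paper. Pass [2] assumes precompact connected domains and strictly positive densities. In $\mathbb R^d$, his assumptions imply ours. Section 6 shows that the statement is false if boundedness is dropped with nothing in its place, or if the support is only a connected set.

## 4 Uniqueness of the Dual Solution

### 4.1 Bounded Domains

**Theorem 1 (Uniqueness).** *Let the domains be bounded and connected, and let $c$ be $C^1$. For any two solutions $(f_i)$ and $(g_i)$ of Problem 1, there are constants $\varepsilon_i$ with $\sum_i\varepsilon_i=0$ such that $f_i=g_i+\varepsilon_i$ holds $\mu_i$-almost everywhere for each $i\in\mathcal I$.*

**Remark 1.** Taking $g_i=\lambda_if$ gives [1, Theorem 1], without its assumption of absolute continuity. Equality is necessarily almost everywhere, since lowering a potential on a null set preserves feasibility and optimality.

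The proof (Section A in the supplementary materials) rests on one inequality. Continuous versions $F,G$ of $f_i,g_i$ satisfy

$$
F(\mathbf x+\mathbf v)-F(\mathbf x)\le G(\mathbf x)-G(\mathbf x-\mathbf v)+o(\|\mathbf v\|)
$$

uniformly on $\mathcal U_i$. Otherwise, the average of the two solutions could be improved.

### 4.2 Unbounded Domains

The proof in [1] replaces each solution by a conjugate one that agrees with it almost everywhere. It then differentiates almost everywhere and passes from equal gradients to a constant difference. These steps are justified when the potentials are locally Lipschitz and the densities are positive. On unbounded domains such regularity is not automatic. When it holds, our method applies as well (Section B).

**Proposition 1.** *Let each $\mathcal X_i$ be open and connected, possibly unbounded, and let $\mu_i$ have an almost everywhere positive density on $\mathcal X_i$. If $c$ is $C^1$, then the conclusion of Theorem 1 holds for any two locally Lipschitz solutions.*

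## 5 Generalization Analysis

Let $\{f_w:w\in\mathcal W\}$ be a class of measurable discriminators satisfying

$$
|f_w(\mathbf x)|\le\Delta,\qquad |f_w(\mathbf x)-f_{w'}(\mathbf x)|\le L\|w-w'\|,
$$

where $\Delta,L>0$. Following the normalization in [10], $\mathcal W$ is a nonempty subset of the closed unit ball $B\subset\mathbb R^\kappa$. As in the proof in [1], the class and the distributions are fixed before sampling. Any fixed constraint on the discriminator can be absorbed into $\mathcal W$.

**Definition 1 (Multi-marginal distance).** *For weights with $\sum_i|\lambda_i|\le2$, set*

$$
W(\mathbb P_0,\dots,\mathbb P_N)=\sup_{w\in\mathcal W}\sum_{i\in\mathcal I}\lambda_i\,\mathbb E_{\mathbb P_i}[f_w].
$$

The proof in [1] treats $\lambda_0=1$ and $\lambda_i=-1/N$ for $i\ge1$, where $\mathbb P_0$ is the source distribution and the others are generated. Let $\hat{\mathbb P}_i$ be the empirical distribution of $n_i\ge n$ independent samples from $\mathbb P_i$. Samples from different domains may depend on each other arbitrarily.

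**Theorem 2 (Generalization bound).** *For every $\epsilon>0$,*

$$
P\Big(\big|W(\hat{\mathbb P}_0,\dots,\hat{\mathbb P}_N)-W(\mathbb P_0,\dots,\mathbb P_N)\big|>\epsilon\Big)\le2\Big(1+\frac{16L}{\epsilon}\Big)^{\kappa}\exp\Big(-\frac{n\epsilon^2}{32\Delta^2}\Big).
$$

*In particular, this probability is at most $e^{-\kappa}$ if $L\kappa/\epsilon\ge2$ and $n\ge256\,\kappa\Delta^2\log(L\kappa/\epsilon)/\epsilon^2$.*

**Remark 2.** The last sentence is [1, Theorem 3] with $C=256$. A condition such as $L\kappa/\epsilon\ge2$ is implicit there, since the sample requirement is empty when the logarithm is nonpositive. The proof in [1] controls each domain with failure probability $e^{-\kappa}$, so a union bound would give $(N+1)e^{-\kappa}$. Section C avoids this loss.

## 6 Counterexamples

In both examples, $N=1$, the cost is $C^1$ and the marginals are absolutely continuous. Both $(0,0)$ and a shared potential $(f,-f)$ are solutions, although $f$ is not almost everywhere constant. The proofs of our theorems do not use this section.

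### 6.1 An Unbounded Domain

Let $\mathcal X_0=\mathcal X_1=\mathbb R$, let both marginals be standard Cauchy, and let $c(x,y)=(xy-1)^2$. Every feasible pair satisfies $f_0(x)+f_1(1/x)\le0$ for $x\ne0$. The Cauchy law is invariant under $x\mapsto1/x$, so the optimal value is $0$, attained by $(0,0)$.

Now take $f=\mathbf 1_{(0,\infty)}$. If $f(x)-f(y)>0$, then $xy\le0$ and $c(x,y)\ge1$. Hence $(f,-f)$ is feasible, and its value is $0$.

### 6.2 A Support That Is Only a Connected Set

This example is in the spirit of Whitney [13]. Let $\Gamma\subset\mathbb R^2$ be the von Koch arc and $p=\log4/\log3>1$. We use the standard fact that the inverse $\tau:\Gamma\to[0,1]$ of its natural parametrization satisfies $|\tau(\mathbf z)-\tau(\mathbf z')|\le M\|\mathbf z-\mathbf z'\|^p$ for some $M$.

Choose distinct points $\mathbf z_k$ dense in $\Gamma$, and heights $0<h_k\le1/k$ with $h_k\le\frac14\|\mathbf z_j-\mathbf z_k\|$ for all $j<k$. Let $\mathcal K\subset\mathbb R^3$ be the union of $\Gamma\times\{0\}$ and the solid cones

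$$
\{(\mathbf z,s):\|\mathbf z-\mathbf z_k\|\le s\le h_k\}.
$$

Then $\mathcal K$ is compact and connected, and it is the support of the normalized Lebesgue measure $\mu$ on $\mathcal K$.

Let $\pi:\mathcal K\to\Gamma$ send $(\mathbf z,0)$ to $\mathbf z$ and the $k$-th cone to $\mathbf z_k$. Suppose $\mathbf x=(\mathbf z,s)$ and $\mathbf x'=(\mathbf z',s')$ have images at distance $D>0$. By the choice of heights, we may label them so that $s'\le D/4$. Then

$$
D\le s+\|\mathbf z-\mathbf z'\|+s'\le2\|\mathbf x-\mathbf x'\|+D/2.
$$

So $\pi$ is well defined and $4$-Lipschitz.

Take both domains to be $(\mathcal K,\mu)$, and let $c(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|^p$. The optimal value is $0$ because $c$ is nonnegative and vanishes on the diagonal. For the continuous nonconstant function $f=(\tau\circ\pi)/(4^pM)$, the pair $(f,-f)$ is feasible and has value $0$. This also gives a negative answer to [8, Open problem 2].

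## 7 Conclusion

The uniqueness theorem behind MWGAN follows from one perturbation of the dual problem and a telescoping sum. Neither the primal problem nor a derivative of a potential is needed. For the generalization bound the simplification is more modest: Fubini's theorem replaces the covering argument, and convexity removes the dependence on $N$.

---

# Supplementary Materials

**Organization.** Section A contains the whole proof of the main theorem. Section B treats unbounded domains, and Section C proves the generalization bound.

## A Proof of Theorem 1

**Proof.** Fix $i$. Write the cost as $c(\mathbf x,\mathbf y)$, where $\mathbf x$ is the $i$-th variable and $\mathbf y\in\mathcal Y=\prod_{j\ne i}\mathcal X_j$ collects the others. For $\mathbf x\in\mathbb R^d$, define

$$
F(\mathbf x)=\inf_{\mathbf y\in\mathcal Y}\Big\{c(\mathbf x,\mathbf y)-\sum_{j\ne i}f_j(\mathbf y^{(j)})\Big\},\qquad
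G(\mathbf x)=\inf_{\mathbf y\in\mathcal Y}\Big\{c(\mathbf x,\mathbf y)-\sum_{j\ne i}g_j(\mathbf y^{(j)})\Big\}.
$$

Feasibility gives $F\ge f_i$ and $G\ge g_i$ on $\mathcal X_i$. Since $\mathcal Y$ is bounded, the functions $c(\cdot,\mathbf y)$ share a Lipschitz constant on each ball, so $F$ and $G$ are finite and continuous. Since $\nabla c$ is uniformly continuous on bounded sets, the mean value theorem gives

$$
\omega(\mathbf v):=\sup_{\mathbf x\in\mathcal X_i,\ \mathbf y\in\mathcal Y}\big|c(\mathbf x+\mathbf v,\mathbf y)+c(\mathbf x-\mathbf v,\mathbf y)-2c(\mathbf x,\mathbf y)\big|=o(\|\mathbf v\|)\quad\text{as }\mathbf v\to0.
$$

*Translate and average.* Fix $\mathbf v$, and define the bounded function

$$
H(\mathbf x)=\tfrac12\max\big\{F(\mathbf x)+G(\mathbf x),\ \ F(\mathbf x+\mathbf v)+G(\mathbf x-\mathbf v)-\omega(\mathbf v)\big\},\qquad\mathbf x\in\mathcal X_i .
$$

For every $\mathbf y\in\mathcal Y$, both entries of the maximum are at most $2c(\mathbf x,\mathbf y)-\sum_{j\ne i}(f_j+g_j)(\mathbf y^{(j)})$. So the average $\big(\frac12(f_j+g_j)\big)_{j\in\mathcal I}$, which is itself a solution, stays feasible when its $i$-th entry is replaced by $H$. This replacement cannot increase the objective, and yet

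$$
H\ge\tfrac12(F+G)\ge\tfrac12(f_i+g_i).
$$

Both inequalities are therefore equalities $\mu_i$-almost everywhere. The second gives $F=f_i$ and $G=g_i$ almost everywhere. The first gives

$$
F(\mathbf x+\mathbf v)-F(\mathbf x)\le G(\mathbf x)-G(\mathbf x-\mathbf v)+\omega(\mathbf v)\tag{1}
$$

for $\mu_i$-almost every $\mathbf x$, and hence, by continuity, for every $\mathbf x$ in the support of $\mu_i$.

*Sum along a segment.* Let $[\mathbf p,\mathbf q]\subset\mathcal U_i$ and $\mathbf v=(\mathbf q-\mathbf p)/m$. Summing (1) over $\mathbf x=\mathbf p+k\mathbf v$ for $k=0,\dots,m-1$ yields

$$
F(\mathbf q)-F(\mathbf p)\le G(\mathbf q-\mathbf v)-G(\mathbf p-\mathbf v)+m\,\omega(\mathbf v).
$$

Letting $m\to\infty$ gives $(F-G)(\mathbf q)\le(F-G)(\mathbf p)$, and exchanging $\mathbf p$ and $\mathbf q$ gives equality. Thus $F-G$ is locally constant on the connected open set $\mathcal U_i$, so it equals a constant $\varepsilon_i$ on the closure of $\mathcal U_i$.

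Hence $f_i=g_i+\varepsilon_i$ holds $\mu_i$-almost everywhere. The two solutions have the same objective value, so $\sum_i\varepsilon_i=0$. $\square$

## B Proof of Proposition 1

**Proof.** Fix $i$ and keep the notation $(\mathbf x,\mathbf y)$. The slack of the averaged solution,

$$
s(\mathbf x,\mathbf y)=c(\mathbf x,\mathbf y)-\tfrac12(f_i+g_i)(\mathbf x)-\tfrac12\sum_{j\ne i}(f_j+g_j)(\mathbf y^{(j)}),
$$

is continuous and nonnegative. Given $\eta\in(0,1)$, choose compact sets $\mathcal K_j\subset\mathcal X_j$ with $\sum_{j\ne i}\mu_j(\mathcal X_j\setminus\mathcal K_j)\le\eta$. Let $\sigma(\mathbf x)$ be the minimum of $s(\mathbf x,\cdot)$ over $\prod_{j\ne i}\mathcal K_j$.

For $t>0$, raise the $i$-th averaged potential by $\min\{t,\sigma\}$. For each $j\ne i$, lower the $j$-th by $t$ outside $\mathcal K_j$. The new tuple is feasible, so optimality gives $\int\min\{1,\sigma/t\}\,d\mu_i\le\eta$. Letting $t\downarrow0$ yields $\mu_i(\sigma>0)\le\eta$.

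Since $\eta$ is arbitrary and the density is positive, Lebesgue-almost every $\mathbf x\in\mathcal X_i$ has some $\mathbf y$ with $s(\mathbf x,\mathbf y)=0$. The constraints of both solutions are then tight at $(\mathbf x,\mathbf y)$. So for every $\mathbf v$, as $t\downarrow0$,

$$
Q_t(\mathbf x):=\frac{f_i(\mathbf x+t\mathbf v)+g_i(\mathbf x-t\mathbf v)-f_i(\mathbf x)-g_i(\mathbf x)}{t}
\le\frac{c(\mathbf x+t\mathbf v,\mathbf y)+c(\mathbf x-t\mathbf v,\mathbf y)-2c(\mathbf x,\mathbf y)}{t}\longrightarrow0 .
$$

Let $\psi\ge0$ be smooth with compact support in $\mathcal X_i$. By the Lipschitz assumption, $Q_t$ is uniformly bounded on that support for small $t$. A change of variables and Fatou's lemma give

$$
-\int(f_i-g_i)\,\partial_{\mathbf v}\psi\,d\mathbf x=\lim_{t\downarrow0}\int Q_t\,\psi\,d\mathbf x\le0 .
$$

Replacing $\mathbf v$ by $-\mathbf v$ gives equality. So $f_i-g_i$ has zero distributional gradient on the connected open set $\mathcal X_i$, and it equals a constant $\varepsilon_i$. Equality of the objective values again gives $\sum_i\varepsilon_i=0$. $\square$

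## C Proof of Theorem 2

We use Hoeffding's lemma [14]: if $X\in[-\Delta,\Delta]$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\Delta^2/2}$ for all real $s$.

**Proof.** Replace $\mathcal W$ by a countable dense subset. This changes no supremum and makes all the events below measurable. Put

$$
Z_i(w)=\mathbb E_{\hat{\mathbb P}_i}[f_w]-\mathbb E_{\mathbb P_i}[f_w],\qquad Z=\sum_i\lambda_iZ_i .
$$

The function $Z$ is $4L$-Lipschitz. The two distances differ by at most $\sup_w|Z(w)|$, so it suffices to bound the probability of $A=\{\sup_w|Z(w)|>\epsilon\}$.

*One parameter.* Fix $w$. Independence within each domain gives $\mathbb Ee^{sZ_i(w)}\le e^{s^2\Delta^2/(2n)}$. Since $Z(w)$ is a fixed convex combination of $0$ and the variables $\pm2Z_i(w)$, convexity gives $\mathbb Ee^{tZ(w)}\le e^{2t^2\Delta^2/n}$. Markov's inequality with $t=\pm n\epsilon/(8\Delta^2)$ yields

$$
P\big(|Z(w)|>\epsilon/2\big)\le\delta:=2e^{-n\epsilon^2/(32\Delta^2)}.
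$$

*All parameters.* Let $r=\epsilon/(16L)$. For $u\in\mathbb R^\kappa$, let $A_u$ be the event that $|Z|>\epsilon$ somewhere in $\mathcal W\cap(u+rB)$. On this event, $|Z|>\epsilon/2$ at every point of that set, so $P(A_u)\le\delta$.

If $A$ occurs, then $A_u$ occurs for all $u$ in some ball of radius $r$ inside $(1+r)B$. By Fubini's theorem,

$$
r^\kappa\operatorname{vol}(B)\,P(A)\le\int_{(1+r)B}P(A_u)\,du\le(1+r)^\kappa\operatorname{vol}(B)\,\delta ,
$$

which is the first claim.

Finally, let $T=L\kappa/\epsilon\ge2$. Then $2e(1+16L/\epsilon)\le33eT\le T^8$, while the condition on $n$ gives $e^{-n\epsilon^2/(32\Delta^2)}\le T^{-8\kappa}$. Hence $P(A)\le e^{-\kappa}$. $\square$
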